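# Envy-free Allocations when Every Single Item is Affordable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envy over one indivisible item can be removed by transfers between the agents, and it is easy to check whether their individual budgets allow this. We ask whether agents with additive valuations who can afford each item separately can also afford to divide all items together. For goods and equal budgets, they always can. For goods and arbitrary budgets, it suffices to multiply the budgets by the number $n$ of agents, and no smaller factor works. With chores and any fixed $n\ge 3$, the factor is $\Theta(\log v_{\max})$ for integer values in $[-v_{\max},v_{\max}]$.

The results for goods rest on a theorem for arbitrary mixtures of goods and chores. In polynomial time, we find an envy-free allocation with budget-balanced payments in which no agent pays more than $1-1/n$ times the largest amount that she and another agent both have at stake in one item. In particular, the one-dollar subsidy theorem for goods and chores remains true if, for every item, one agent's value is unrestricted. Without the polynomial running time, the allocation can also be chosen envy-free up to one item before any money is paid.

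## 1 Introduction

An allocation of indivisible items is *envy-free* if every agent likes her own share at least as much as anyone else's. Such an allocation may not exist, and a classical remedy is to let the agents compensate each other. This remedy requires cash. Bredereck, Deltl, Inamdar, Jain, and Pandey [3] therefore study a model in which payments sum to zero and every agent has a personal limit on what she can pay.

Deciding whether these budgets suffice is NP-complete [3], but the case of a single good is simple. An agent who values the good most takes it and pays everybody else a $1/n$ share of the second-highest value. Heirs dividing an estate can thus check, piece by piece, that somebody could buy the others out. They cannot simply carry out all these sales, because the payments accumulate. This leads to our question:

> *If the agents can afford each item on its own, can they afford all items together? If not, by what factor must their budgets grow?*

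**Related work.** Halpern and Shah [7] characterize the allocations that money can make envy-free. For additive values in $[0,1]$, Brustle et al. [4] use repeated matchings to show that a subsidy of one dollar per agent suffices. Their allocation is also envy-free up to one item (EF1). Bredereck et al. [3, Section 3.2] deduce that, for non-negative values, budgets $b_a\ge(1-1/n)\max_g v_a(g)$ suffice. They leave chores and mixed instances to future work.

For mixed instances, Aziz, Lu, Mackenzie, and Suzuki [1] show that some EF1 allocation can be made envy-free by payments. Lu, Mackenzie, and Suzuki [9] prove the one-dollar bound for values in $[-1,1]$, by a construction that does not maintain EF1.

The subsidy and budget bounds above depend on the *largest* values of the items. They cannot answer our question, since a good may be cheap to settle although one agent values it enormously. We are not aware of earlier work that compares the budgets needed for an instance with those needed for its single items.

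Bilò, Markakis, and Vinci [2] finance compensation by selling goods outside the group, and Luan, Li, and Bei [10] do so by making a few goods divisible. Our argument for unequal budgets uses a similar idea, with sales inside the group.

**Our contributions.** We consider additive valuations. Table 1 summarizes our answer.

| Items | Equal budgets | Arbitrary budgets |
|---|---|---|
| Goods | $1$ [Thm. 11] | $n$ [Thm. 12] |
| Goods and chores, $n=2$ | $1$ [Remark 1] | $2$ [Remark 1] |
| Goods and chores, fixed $n\ge3$ | $\Theta(\log v_{\max})$ [Thm. 13] | $\Theta(\log v_{\max})$ [Thm. 13] |

*Table 1: The worst-case factor by which budgets must grow when every single item is affordable. In the last row, values are integers in $[-v_{\max},v_{\max}]$, the constants depend on $n$, and the upper bound uses the sunflower theorem of [5].*

Our main technical result (Theorem 4) bounds each agent's payment by her largest *contested* stake in a single item. It improves the budget bound of [3] and extends it to mixed instances. It also strengthens the theorem of [9] in three ways: the bound is individual, one agent's value for each item is irrelevant to it, and the allocation can be chosen EF1 (Theorem 8). We do not claim polynomial time for the last property.

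The proof does not use the theorem of [9] and is considerably shorter. Its main new step is to attach goods to chores *during* a matching round. As a further consequence, we determine exactly which budgets are safe when only a bound on each agent's absolute values is known (Corollary 10).

## 2 Preliminaries

Let $A$ be a set of $n\ge2$ *agents* and $G$ a set of $m\ge1$ *items*. Agent $a$ has a rational budget $b_a\ge0$ and an additive valuation $v_a$ with rational item values of either sign. An item is a *chore* if every agent values it negatively, and a *good* otherwise. Thus the instances of [3] contain only goods.

An *allocation* $\mathcal X=(X_a)_{a\in A}$ partitions $G$ into possibly empty bundles. In an *allocation with payments* $(\mathcal X,\mathbf p)$, agent $a$ receives the amount $p_a$, that is, she pays $-p_a$. The pair is

- *envy-free* if $v_a(X_a)+p_a\ge v_a(X_{a'})+p_{a'}$ for all $a,a'\in A$;
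- *budget-balanced* if $\sum_a p_a=0$;
- *budget-feasible* if it is budget-balanced and $p_a\ge-b_a$ for all $a$.

An allocation is *EF1* if, whenever $v_a(X_a)<v_a(X_{a'})$, some $g\in X_a\cup X_{a'}$ satisfies $v_a(X_a\setminus\{g\})\ge v_a(X_{a'}\setminus\{g\})$.

**Problem 1** (EFA-IP [3]).
**Input:** Items $G$, agents $A$, valuations $(v_a)_{a\in A}$, and budgets $(b_a)_{a\in A}$.
**Question:** Is there an envy-free, budget-feasible allocation with payments?

An item is *affordable* if deleting all other items gives a yes-instance.

**Definition 1** (Stakes). The *stake* of agent $a$ in item $g$ is
$$\sigma_a(g)=\begin{cases}\max\{0,v_a(g)\}&\text{if $g$ is a good,}\\ -v_a(g)&\text{if $g$ is a chore.}\end{cases}$$
Let $s(g)$ be the second-largest of the $n$ stakes in $g$, counted with multiplicity. The *contested stake* of agent $a$ is
$$s_a=\max_{g\in G}\ \min\{\sigma_a(g),s(g)\}.$$

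It is convenient to work with prices. A *priced allocation* consists of disjoint bundles $X_a$, not necessarily covering $G$, and prices $\pi_a\ge0$. The *surplus* of $a$ is $u_a=v_a(X_a)-\pi_a$. A priced allocation is *envy-free* if $u_a\ge v_a(X_{a'})-\pi_{a'}$ for all $a,a'$.

## 3 Initial Observations

We first describe the affordable items. We then give a criterion under which envy-free prices can be turned into small payments.

### 3.1 When there is a single item

**Lemma 1.** *The envy-free, budget-balanced outcomes for a single item $g$ are exactly the following. Some agent $a$ receives $g$ and pays $(1-1/n)\pi$, and every other agent receives $\pi/n$, where*
$$\max_{a'\ne a}v_{a'}(g)\le\pi\le v_a(g).$$
*In particular, a good $g$ is affordable if and only if some agent $a$ who values it most has $b_a\ge(1-1/n)s(g)$.*

*Proof.* Agents with empty bundles must receive the same amount, which we call $\pi/n$. Budget balance determines the recipient's payment, and the remaining envy constraints are the displayed inequalities.

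For a good, we may take $\pi=s(g)$ with any recipient who values it most, which proves sufficiency. If $s(g)>0$, the inequalities force such a recipient and $\pi\ge s(g)$. If $s(g)=0$, the budget condition holds trivially. ∎

By additivity, envy constraints for disjoint sets of items can be summed.

**Observation 2.** *Envy-free outcomes for disjoint sets of items combine into an envy-free outcome by uniting the bundles and adding the payments. The same holds for priced allocations, where prices and surpluses add up.*

So if every item is affordable, multiplying the budgets by $m$ is enough. Some increase can be necessary.

**Example 1.** Let $n\ge3$, and take $n-1$ goods that everybody values at $n$ each. One agent has budget $n-1$ and the others have budget $0$. Every good is affordable. In an envy-free, budget-balanced outcome for all goods, every agent has utility $n-1$, so anybody who holds a good must pay. Hence the first agent must take all goods and pay $(n-1)^2$, which exceeds her budget.

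### 3.2 The role of prices

In a priced allocation, we call an item $g$ a *witness* for the bundle $X_{a'}$ if
$$v_a(X_{a'})-u_a\le\sigma_a(g)\qquad\text{for all }a\in A,$$
including $a=a'$. The witness need not belong to the bundle.

**Lemma 3.** *Suppose that every bundle of an envy-free priced allocation has a witness. Then the same bundles are envy-free under prices $\pi'_a\in[0,s_a]$. They are also envy-free under budget-balanced payments with $-p_a\le(1-1/n)s_a$ for all $a$.*

*Proof.* Define
$$\pi'_a=\max\Bigl\{0,\ \max_{a'\ne a}\bigl(v_{a'}(X_a)-u_{a'}\bigr)\Bigr\}.$$
Envy-freeness and $\pi_a\ge0$ give $\pi'_a\le\pi_a$. Hence, for $a'\neq a$,
$$v_a(X_a)-\pi'_a\ge u_a\ge v_a(X_{a'})-\pi'_{a'},$$
so the new prices are envy-free.

Let $g$ be a witness for $X_a$. Then $\pi'_a\le\pi_a=v_a(X_a)-u_a\le\sigma_a(g)$. By the definition of $\pi'_a$, we also have $\pi'_a\le\sigma_{a'}(g)$ for some $a'\ne a$. Two different agents thus have a stake of at least $\pi'_a$ in $g$, and so $\pi'_a\le\min\{\sigma_a(g),s(g)\}\le s_a$.

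Finally, put $p_a=\frac1n\sum_{a'}\pi'_{a'}-\pi'_a$. These payments are envy-free and sum to zero. Since all prices are non-negative, $-p_a\le(1-1/n)\pi'_a$. ∎

## 4 Payments Bounded by Contested Stakes

We now show that witnesses can always be found.

**Theorem 4.** *For additive valuations over goods and chores, one can compute in polynomial time an allocation of all items that is envy-free under prices $\pi_a\in[0,s_a]$. It is also envy-free under budget-balanced payments in which every agent $a$ pays at most $(1-1/n)s_a$.*

As in [4], we allocate in rounds and compare each agent's surplus in one round with the items of the next. We first describe one round, and then a way of grouping the items.

### 4.1 A single round

In a round, every agent receives one set from a family of *lots*. Different lots in the family may overlap, and the family may be exponentially large. If the empty set is a lot, several agents may receive it.

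**Lemma 5.** *Suppose that, for any fewer than $n$ pairwise disjoint lots, some lot is disjoint from all of them. Then there are an envy-free priced allocation of pairwise disjoint lots $(L_a)_{a\in A}$ and an agent $z$ such that*
$$u_a\ge v_a(L)\quad\text{for all $a\in A$ and all lots $L$ disjoint from }\bigcup_{a'\ne z}L_{a'}.\tag{1}$$
*They can be computed in polynomial time, provided that one can find an agent's best lot disjoint from given lots in polynomial time.*

We call $L_z$ the *last lot* of the round.

*Proof.* We adapt the Hungarian method [8]. Agents are inserted one at a time, and each insertion adds one lot to those in use. A lot is *free* if it is disjoint from all lots in use. We maintain an envy-free priced allocation among the inserted agents in which every surplus is at least the agent's value for every free lot.

Let $a^*$ be the next agent. For $a^*$ and for each inserted agent, let $o_a$ be the largest value of a free lot to agent $a$. Set $u_{a^*}$ to the maximum of $o_{a^*}$ and all numbers $v_{a^*}(L_{a'})-\pi_{a'}$. For all these agents $a$ and all inserted agents $a'$, we now have
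$$u_a\ge o_a\qquad\text{and}\qquad u_a\ge v_a(L_{a'})-\pi_{a'}.\tag{2}$$
Draw an arc $a\to a'$ when the second inequality is tight. Let $S$ be the set of agents reachable from $a^*$, including $a^*$.

As long as no $a\in S$ has $u_a=o_a$, decrease $u_a$ for all $a\in S$ and increase $\pi_a$ for all $a\in S\setminus\{a^*\}$ by the same amount. Choose the largest amount that preserves (2). This keeps $u_a=v_a(L_a)-\pi_a$ for inserted agents and keeps all arcs inside $S$. Afterwards, either $S$ grows or some agent in $S$ has $u_a=o_a$. So after at most $n$ updates, some $z\in S$ has $u_z=o_z$.

Take a simple path from $a^*$ to $z$, possibly of length zero. Each agent on it other than $z$ takes over her successor's lot at its current price. Agent $z$ takes her best free lot at price $0$. Every agent's surplus then equals $u_a$. By (2), nobody envies an old lot or the new one. No new lot becomes free, so the invariant is preserved.

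In the final insertion, the old lots end up with the agents other than $z$. The first inequality of (2) is therefore exactly (1). ∎

### 4.2 Grouping the items

A *package* is a set $M$ of items that some agent values non-negatively and that contains a good $h$, its *head*, with $v_a(M\setminus\{h\})\le0$ for all $a$. Thus
$$v_a(M)\le v_a(h)\le\sigma_a(h)\qquad\text{for all }a\in A.\tag{3}$$
The following step is a version of the meta-good construction of [1], which is also used in [9].

**Lemma 6.** *In polynomial time, one can partition $G$ into packages and a set $Z$ of chores such that any chore of $Z$, together with any collection of packages, has negative value for every agent.*

*Proof.* Initially, every good is its own package and $Z$ contains all chores. Call a collection $\mathcal S$ of packages *suitable* for $c\in Z$ if some agent values $N=\{c\}\cup\bigcup\mathcal S$ non-negatively. While some $c\in Z$ has a suitable collection, choose an inclusion-minimal one. Replace its packages by $N$, and remove $c$ from $Z$.

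The collection is non-empty because $c$ is a chore. For any $M\in\mathcal S$, minimality shows that every agent values $N\setminus M$ negatively. Hence the head of $M$ is a head of $N$, and $N$ is a package.

There are at most $m$ merges. A collection $\mathcal S$ contains a suitable subcollection if and only if
$$v_a(c)+\sum_{M\in\mathcal S}\max\{0,v_a(M)\}\ge0\quad\text{for some }a.$$
We find a minimal suitable collection by starting from all packages and deleting them one at a time while this condition holds. ∎

**Lemma 7.** *Any collection of disjoint packages has an envy-free priced allocation $(Y_a)_{a\in A}$, computable in polynomial time, that allocates every package whole and has the following properties.*

1. *Every surplus $u_a$ is non-negative.*
2. *For every $a'$ there is a set $M_{a'}\subseteq Y_{a'}$, either a package or empty, such that $u_a\ge v_a(Y_{a'}\setminus M_{a'})$ for all $a$.*

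*Proof.* While some remaining package has positive value for somebody, apply Lemma 5 with the remaining packages and the empty set as lots. Each such round allocates a package, since otherwise all surpluses would be at most $0$, contradicting (1).

Afterwards, every remaining package is worth at most $0$ to everybody and exactly $0$ to somebody. Give it to such an agent at price $0$. The result is envy-free by Observation 2.

Write $L_a^t$ and $u_a^t$ for the lots and surpluses of round $t$. By (1), we have $u_a^t\ge0$ in every round and $u_a^t\ge v_a(L_{a'}^{t+1})$ in every round but the last. Summing gives both properties with $M_{a'}=L_{a'}^1$. If there was no round, take $M_{a'}=\emptyset$. ∎

We can now prove Theorem 4.

*Proof of Theorem 4.* Apply Lemma 6. By Lemma 3, it suffices to find an envy-free priced allocation of all items in which every bundle has a witness.

**Case $Z=\emptyset$.** Apply Lemma 7 to all packages. Then $v_a(Y_{a'})-u_a\le v_a(M_{a'})$ for all $a,a'$. By (3), the head of $M_{a'}$ is a witness for $Y_{a'}$. If $M_{a'}$ is empty, every item is a witness.

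**Case $Z\ne\emptyset$.** Add fewer than $n$ *dummies*, worth $0$ to everybody, so that the dummies and the chores of $Z$ together number $nT$ for an integer $T\ge1$. We allocate in three stages.

1. In round $1$, a lot is either a single dummy, or a chore of $Z$ together with any collection of packages. Apply Lemma 5.
2. In each round $t=2,\dots,T$, apply Lemma 5 with the single remaining chores of $Z$ as lots.
3. Allocate the remaining packages by Lemma 7.

Write $L_a^t$ and $u_a^t$ for the lots and surpluses of round $t$. Write $Y_a$ and $u_a^0$ for the bundles and surpluses of the third stage.

We check that these stages are well defined. Every lot of round $1$ contains exactly one of the $nT$ dummies and chores, so Lemma 5 applies. By Lemma 6, every lot other than a dummy has negative value for everybody. Suppose that some dummy were unallocated after round $1$, or formed its last lot. Then (1) would give $v_a(L_a^1)\ge u_a^1\ge0$ for all $a$. All $n$ agents would hold dummies, which is impossible. Hence round $1$ uses all dummies and leaves exactly $n(T-1)$ chores of $Z$. Moreover, the last lot of every round contains a chore of $Z$.

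Discard the dummies and combine the stages. By Observation 2, we obtain an envy-free priced allocation $\mathcal X$ of $G$ with surpluses $u_a=\sum_{t=0}^Tu_a^t$.

Let $c^*$ be the chore of $Z$ in the last lot of round $T$. We show that $c^*$ is a witness for every bundle. Fix $a,a'\in A$, possibly equal. For $2\le t\le T$, let $c^t$ be the chore that $a'$ receives in round $t$, and put $c^{T+1}=c^*$. Then
$$
\begin{aligned}
u_a^0&\ge0\ge v_a(L_{a'}^1),\\
u_a^1&\ge v_a(c^2)+v_a(Y_{a'}),\\
u_a^t&\ge v_a(c^{t+1})\qquad\qquad(2\le t\le T).
\end{aligned}\tag{4}
$$
The first line follows from Lemmas 6 and 7. For the second, note that $\{c^2\}\cup Y_{a'}$ is a lot of round $1$. It is disjoint from all lots allocated in that round, except for the last lot when $T=1$, so (1) applies. The third line follows from (1) in the same way.

Summing (4) gives $u_a\ge v_a(X_{a'})+v_a(c^*)$, that is, $v_a(X_{a'})-u_a\le\sigma_a(c^*)$.

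**Running time.** There are at most $m$ rounds in total. In round $1$, an agent's best free lot is a dummy if one is free. Otherwise it consists of her least costly free chore and all free packages that she values positively. In all other rounds, the lots are listed explicitly. ∎

### 4.3 Fairness before the payments

**Theorem 8.** *For additive valuations over goods and chores, there is an EF1 allocation that admits the prices and payments described in Theorem 4.*

*Proof.* We follow the cases of the previous proof. Since prices are non-negative, an agent values what she receives in any stage or round at least at the corresponding surplus.

**Case $Z=\emptyset$.** We have $v_a(Y_a)\ge v_a(Y_{a'}\setminus M_{a'})$. By (3), any envy towards $a'$ disappears when the head of $M_{a'}$ is removed.

**Case $T\ge2$.** Summing (4) without the inequality for $t=T$ gives $\sum_{t=0}^{T-1}u_a^t\ge v_a(X_{a'})$. Hence agent $a$ envies nobody once her chore from round $T$ is removed.

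**Case $T=1$.** We choose round $1$ more carefully. Among all assignments of pairwise disjoint lots, one to each agent, let $(L_a)_{a\in A}$ maximize $\sum_av_a(L_a)$. It uses every dummy and every chore of $Z$. Call an agent a *worker* if her lot is not a dummy. By maximality, a worker values each package in her lot non-negatively and each unused package non-positively.

A *variant* of $L_{a'}$ is a lot disjoint from the lots of all agents other than $a'$. Let $\tilde v_a(a')$ be the largest value to $a$ of such a variant. Give the arc $a\to a'$ the weight
$$w(a,a')=\tilde v_a(a')-v_a(L_a).$$
Loops have weight $0$ by maximality. We claim that no cycle has positive weight.

The only variant of a dummy is the dummy itself. So if a simple cycle contains two non-workers, exchanging the endpoints of the arcs entering them splits it into two cycles of the same total weight. It therefore suffices to consider simple cycles with at most one non-worker. Let every agent on such a cycle take her best variant of her successor's lot. Workers can do this without taking unused packages, so the chosen variants are disjoint. The total value changes by the weight of the cycle, which is thus at most $0$.

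As in [7], let $q_a$ be the largest weight of a path starting at $a$, so that $q_a\ge w(a,a')+q_{a'}$. Put $\pi_a=\max_{a'}q_{a'}-q_a$. These prices are non-negative and satisfy
$$v_a(L_a)-\pi_a\ge\tilde v_a(a')-\pi_{a'}\qquad\text{for all }a,a'.$$
They are envy-free, and (1) holds for any agent $z$ with $\pi_z=0$. We may therefore use this outcome as round $1$ in the proof of Theorem 4.

It remains to check EF1. A worker values every other bundle at most at $0$, and she values her own at least at $0$ once her chore from $Z$ is removed. A non-worker $a$ holds only $Y_a$ and values every first-round lot at most at $0$. As in the first case, any envy of hers towards $a'$ disappears when the head of $M_{a'}$ is removed. ∎

### 4.4 Consequences for subsidies and budgets

The next statement contains the theorem of [9], where all values lie in $[-1,1]$.

**Corollary 9.** *Suppose that valuations are additive and that, for every item, at most one agent has a value outside $[-1,1]$. Then an envy-free allocation with subsidies in $[0,1]$, totalling at most $n-1$, can be computed in polynomial time. There is also such an outcome whose allocation is EF1.*

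*Proof.* Here $s(g)\le1$ for all $g$, so the prices in Theorems 4 and 8 lie in $[0,1]$. Give agent $a$ the subsidy $\max_{a'}\pi_{a'}-\pi_a$. At least one subsidy is zero. ∎

**Corollary 10.** *Fix budgets $(b_a)_{a\in A}$ and rational bounds $W_a\ge0$. All additive instances with $|v_a(g)|\le W_a$ for all $a$ and $g$ are yes-instances of EFA-IP if and only if*
$$b_a\ge\Bigl(1-\frac1n\Bigr)\min\Bigl\{W_a,\ \max_{a'\ne a}W_{a'}\Bigr\}\qquad\text{for all }a\in A.$$

*Proof.* Let $\mu_a$ denote the minimum on the right. Since $s_a\le\mu_a$, sufficiency follows from Theorem 4.

If the condition fails for $a$, choose a rational $\mu<\mu_a$ with $b_a<(1-1/n)\mu$. Take one good that is worth $\mu_a$ to $a$, is worth $\mu$ to another agent $a'$ with $W_{a'}\ge\mu_a$, and is worthless to the rest. By Lemma 1, it is not affordable. ∎

## 5 From Single Items to All Items

We now return to the question from the introduction.

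### 5.1 When all items are goods

**Theorem 11.** *Suppose that all items are goods and all budgets are equal. If every good is affordable, then the instance is a yes-instance of EFA-IP, and a solution can be computed in polynomial time.*

*Proof.* By Lemma 1, the common budget is at least $(1-1/n)\max_gs(g)$. This is at least $(1-1/n)s_a$ for every $a$, so Theorem 4 applies. ∎

Deciding a given instance is NP-complete even with equal budgets [3]. In contrast, for goods and equal budgets, Theorem 11 decides with $O(nm)$ arithmetic operations whether *every* subset of the goods gives a yes-instance.

For unequal budgets, Example 1 shows that a factor of $n-1$ may be needed. The exact factor is one larger.

**Theorem 12.** *Suppose that all items are goods and every good is affordable. Then the instance with budgets $(n\,b_a)_{a\in A}$ is a yes-instance, and a solution can be computed in polynomial time. For every $n\ge2$, no smaller factor suffices, even with $n$ goods and positive integer values.*

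*Proof.* **Upper bound.** If $m<n$, use Observation 2. Otherwise, let $G'$ consist of $n-1$ goods with the largest values $s(g)$, and put $s'=\max_{g\notin G'}s(g)$. By Lemma 1, each $g\in G'$ can be sold with $\pi=s(g)$ to an agent $a$ with $b_a\ge(1-1/n)s(g)$. Allocate $G\setminus G'$ by Theorem 4, which charges each agent at most $(1-1/n)s'$. Combine these $n$ outcomes by Observation 2.

An agent who buys no good of $G'$ receives $\frac1n\sum_{g\in G'}s(g)\ge(1-1/n)s'$ from the sales. In total, she pays nothing.

Now let $a$ buy some $g\in G'$. Each of the $n-1$ sales costs her at most $b_a$. The remaining outcome costs her at most $(1-1/n)s'\le(1-1/n)s(g)\le b_a$. In total, she pays at most $n\,b_a$.

**Lower bound.** Let $K>2$ be a multiple of $n$, and consider the following instance.

| | $g_1,\dots,g_{n-1}$ | $g_n$ | Budget |
|---|---|---|---|
| Agent $a_1$ | $K$ each | $K-1$ | $(1-1/n)K$ |
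| Every other agent | $K$ each | $K-2$ | $0$ |

By Lemma 1, every good is affordable. Consider an envy-free, budget-balanced outcome in which only $a_1$ may pay. The other agents have identical valuations, so they share a common utility $U$, counting both bundle and payment. Let $U_1$ be the utility of $a_1$.

Agent $a_1$ values every bundle at least as highly as the others do, so envy-freeness gives $U_1\ge U$. The utilities sum to at most $nK-1$, and hence $U<K$. Since the other agents pay nothing, $a_1$ must hold all of $g_1,\dots,g_{n-1}$.

Suppose that another agent holds $g_n$. Since $a_1$ does not envy her, $U_1\ge U+1$. But everybody agrees on the value of $a_1$'s bundle, so $U\ge U_1$, a contradiction.

Thus $a_1$ holds all goods. Lemma 1, applied to $G$ as a single item, shows that she pays at least
$$(1-1/n)(nK-2)=(n-2/K)\,b_{a_1}.$$
Letting $K$ grow proves the claim. ∎

### 5.2 When there are chores

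**Remark 1.** For two agents, replace each chore $g$ by a good with values $-v_a(g)$. Giving the chore to one agent has the same effect on envy as giving this good to the other. Affordability is preserved as well. Hence, for $n=2$, Theorems 11 and 12 also hold with chores.

From three agents on, no factor depending only on $n$ suffices.

**Theorem 13.** *Fix $n\ge3$, and consider instances with integer values in $[-v_{\max},v_{\max}]$ in which every item is affordable. As $v_{\max}\to\infty$, the worst-case factor by which the budgets must be multiplied to obtain a yes-instance is $\Theta(\log v_{\max})$. The lower bound holds even if all items are chores and all budgets are equal.*

The upper bound uses the Erdős–Szemerédi sunflower conjecture, proved in a recent preprint of Bucić, He, and Lee. For $r=3$, see also Naslund and Sawin [11].

**Proposition 14** ([5]). *For every $r\ge3$ there is $\gamma_r<2$ such that the following holds for all sufficiently large $k$. Every family of more than $\gamma_r^k$ subsets of a $k$-element set contains $r$ distinct sets whose pairwise intersections are all equal.*

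*Proof of Theorem 13.* **Lower bound.** Take chores $g_1,\dots,g_m$ and give every agent budget $1$. Two *reluctant* agents value $g_j$ at $-nm2^{j-1}$. All other agents value every chore at $-n$. Each chore is affordable: apply Lemma 1 with $\pi=-n$ and a recipient who is not reluctant.

Consider an envy-free, budget-balanced outcome in which nobody pays more than $\rho$. The numbers $p_a+\rho$ are non-negative and sum to $n\rho$. Hence any two payments differ by at most $n\rho$.

Suppose that a reluctant agent receives a chore. Distinct sets of powers of two have distinct sums, so the two reluctant agents' bundles differ in value by at least $nm$. Their valuations are identical, so their payments differ by the same amount. Thus $\rho\ge m$.

Otherwise, both reluctant agents have empty bundles and pay the same amount $x\le\rho$. Nobody envies them, so $p_a\ge n|X_a|-x$ for every agent $a$. Summing gives $0\ge nm-nx$, and again $\rho\ge m$.

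The construction only requires $nm2^{m-1}\le v_{\max}$, so we may take $m=\Omega(\log v_{\max})$.

**Upper bound.** We follow the method of Erdős and Sárközy [6] for finding disjoint sets with equal sums. Since $\gamma_n<2$, there is $k=O(\log v_{\max})$, large enough for Proposition 14, with
$$2^k>(2kv_{\max}+1)^n\,\gamma_n^k.$$

Take any $k$ unallocated items. For a subset $S$ of them, the vector $(v_a(S))_{a\in A}$ has at most $(2kv_{\max}+1)^n$ possible values. Hence more than $\gamma_n^k$ subsets have the same vector, and $n$ of them have equal pairwise intersections. Removing the common intersection leaves $n$ disjoint sets, not all empty, that each agent values equally. Give one to each agent. This is envy-free without payments.

Repeat until fewer than $k$ items remain, and settle each of these on its own within the original budgets. By Observation 2, the combined outcome is envy-free and budget-balanced, and agent $a$ pays at most $k\,b_a$. ∎

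In the lower-bound instance, only two agents have stakes above $n$. Thus Corollary 9 fails if two agents per item may have unrestricted values, even when all items are chores and each is cheap to settle alone.

## 6 Discussion

We compared the budgets needed to divide a set of items with those needed for its single items, under additive valuations. For goods, the loss depends only on the number of agents and vanishes when budgets are equal. For chores and a fixed number of at least three agents, it is logarithmic in the largest absolute value. The difference comes from what a single item reveals. The cost of settling a good is determined by its second-largest stake, which is the quantity in Theorem 4. The cost of settling a chore is determined only by its smallest stake.

Our proofs leave several questions unanswered. The only step of Theorem 8 that we do not carry out in polynomial time is the maximization in the case $T=1$, and it would be interesting to avoid it. One may also assume that every set of at most $k$ goods gives a yes-instance, and ask how the factor $n$ of Theorem 12 decreases with $k$. Finally, for monotone submodular valuations the values of single goods still bound all marginal values, so our question is meaningful there as well.
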